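# False Limits of Linear Stochastic Approximation in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider the procedure $x_n=x_{n-1}-\frac1n(A_nx_{n-1}-y_n)$ in a separable, infinite dimensional real Hilbert space. The $A_n$ are symmetric and nonnegative, and their means converge in norm to an invertible $A$. The means of the $y_n$ converge to $y$, and the means of the $\|y_n\|$ are bounded. Without a moment condition on $\|A_n\|$, the procedure may converge for every $y$ and yet solve a different equation. We determine all maps $y\mapsto\lim x_n$ that occur: they are the bounded linear operators $Z$ with $(Zy,y)\ge(A^{-1}y,y)$. If the means of the $A_n$ must lie within $(c+o(1))/\log n$ of $A$, there is exactly one further restriction, $(AZy,Zy)\le(1+c^2/\pi^2)(Zy,y)$. We also find the sharp stability exponent and an integral test for noise-free data, and we show that stationary ergodic $A_n$ produce no false limits.

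## Introduction: An Equation Solved Wrongly

Let $A$ be a bounded symmetric operator on a real Hilbert space $H$, with $m=\inf_{\|u\|=1}(Au,u)>0$. The equation

$$Ax=y\tag{1}$$

is to be solved from observations $A_n,y_n$. As in least squares problems, the $A_n$ are symmetric and nonnegative. The means of the $y_n$ tend to $y$, and

$$\lim_{n\to\infty}\|D_n\|=0,\qquad\text{where}\quad D_n=\frac1n\sum_{i=1}^nA_i-A.\tag{2}$$

Inserting the two means into (1) gives a consistent estimate of $A^{-1}y$. The Robbins–Monro procedure

$$x_n=x_{n-1}-\frac1n(A_nx_{n-1}-y_n)\tag{3}$$

avoids the inversion. Györfi (1980) proved its consistency when the means of $\|A_n\|^2$ converge, and Walk and Zsidó (1989) weakened this condition to

$$\sup_n\frac1n\sum_{i=1}^n\|A_i\|<\infty.\tag{4}$$

Neither result needs $A_n\ge0$. For nonnegative matrices, (4) follows from (2) by taking traces, so one might expect positivity to replace (4) in Hilbert space too. The following special case of Theorem 2 shows what happens instead.

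**Proposition.** *Let $H=\ell^2$ and $A=I$. There are bounded symmetric operators $A_n\ge0$ with*

$$\limsup_{n\to\infty}\|D_n\|\log n\le\pi$$

*such that, for all $x_0$ and $y$, the procedure (3) with $y_n\equiv y$ converges to $2y$. No smaller constant can replace $\pi$.*

## Main Results

From now on $H$ is separable and infinite dimensional. A sequence of bounded symmetric operators $A_n\ge0$ is *admissible* if it satisfies (2). A sequence $y_n\in H$ is an *input with mean $y$* if

$$\lim_{n\to\infty}\frac1n\sum_{i=1}^ny_i=y,\qquad\sup_n\frac1n\sum_{i=1}^n\|y_i\|<\infty.\tag{5}$$

We say that $(A_n)$ *realizes* a map $Z:H\to H$ if $\|x_n-Zy\|\to0$ for every $y$, every input with mean $y$, and every $x_0$.

**Theorem 1.** *A map $Z$ is realized by some admissible sequence if and only if it is a bounded linear operator and*

$$(A^{-1}y,y)\le(Zy,y)\qquad\text{for all }y.\tag{6}$$

*Given such a $Z$ and any numbers $M_n\to\infty$, the sequence can be chosen with $\|A_n\|\le M_n$ for all large $n$.*

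Thus $Z$ need not be symmetric. Under (4) only $A^{-1}$ is possible, while all the operators (6) appear under arbitrarily slow growth of $\|A_n\|$.

The next theorem gives the exact rate in (2) at which each $Z$ becomes possible. Call $(\ell_n)$ a *scale* if $\ell_1=0$, $\ell_n$ is nondecreasing and unbounded, and $\ell_n-\log n$ is nonincreasing. For $0\le c<\infty$ consider the condition

$$\frac1n\sum_{i=1}^n\|A_i\|=O(e^{\ell_n}),\qquad\limsup_{n\to\infty}\ell_n\|D_n\|\le c.\tag{7}$$

For $\ell_n=\log n$ its first half is automatic, because (2) gives $\|A_n\|=o(n)$.

**Theorem 2.** *Fix a scale and $0\le c<\infty$. A bounded linear operator $Z$ is realized by an admissible sequence satisfying (7) if and only if (6) holds and*

$$(AZy,Zy)\le\Big(1+\frac{c^2}{\pi^2}\Big)(Zy,y)\qquad\text{for all }y.\tag{8}$$

Besides the two papers cited above, Fritz (1974) derived consistency from the convergence of means under a contraction condition in Banach space. Kouritzin (1996) and Kouritzin and Sadeghi (2015) treated nonnegative matrices. In all these results the limit is $A^{-1}y$. That rapid oscillations can change a limiting equation is familiar from differential equations (Kurzweil and Jarník (1987)) and from homogenization (Murat and Tartar (1997)). Theorems 1 and 2 describe all the effective operators for the procedure (3).

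Three ingredients of the proofs come from elsewhere. The triangular representation in Lemma 1 and the resulting logarithmic loss are known for the SOR and Kaczmarz methods; see Oswald (1994), who proved sharpness of the order by Toeplitz examples, Oswald and Zhou (2015), and Yu and Diakonikolas (2026). The sharp constant of triangular truncation is due to Angelos, Cowen and Narayan (1992), and the cotangent sum in the proof of Lemma 2 occurs in Mathias (1993). The dilation in the proof of Lemma 4 is, after a Cayley transform, the constrained unitary dilation of Choi and Li (2001).

Györfi's proof rests on an estimate for the products

$$T_{(p,q]}=\Big(I-\frac{A_q}{q}\Big)\cdots\Big(I-\frac{A_{p+1}}{p+1}\Big),\qquad T_{(q,q]}=I.$$

Under his moment condition, for each $\delta<m$ there is a $C$ with

$$\|T_{(p,q]}\|\le C(p/q)^\delta\qquad(1\le p\le q).\tag{9}$$

**Theorem 3.** *Every admissible sequence satisfying (7) satisfies (9) for each $0<\delta<m/(1+c^2/\pi^2)$. For every $A$, scale and $c$, there is such a sequence for which (9) fails for all $\delta>m/(1+c^2/\pi^2)$.*

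For noise-free observations, convergence survives at slower rates in (2).

**Theorem 4.** *Let $\varepsilon_n>0$ be nonincreasing with limit zero, let $x_0\ne x^*$, and put $y_n=A_nx^*$. Then $x_n\to x^*$ for every admissible sequence with $\|D_n\|\le\varepsilon_n$ for large $n$ if and only if*

$$\sum_{n\ge2}\frac1{n\,\varepsilon_n^2\log^2n}=\infty.\tag{10}$$

For $\varepsilon_n=(\log n)^{-\alpha}$ the condition is $\alpha\ge1/2$.

Our examples are deterministic, and the last theorem shows that the false limits cannot arise from stationary ergodic operators. Assuming an ergodic sample therefore gives strictly more than assuming its law of large numbers.

**Theorem 5.** *Let $(A_n)$ be a stationary ergodic sequence of random operators, with $A_nu$ measurable for each $u$. If it is a.s. admissible, then it a.s. realizes $A^{-1}$. No moment of $\|A_1\|$ is required.*

## Proofs

We shall use the following extension theorem.

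**Krein Theorem** (Krein (1947)). Let $B_0$ be a bounded linear map from a closed subspace of a complex Hilbert space into the whole space, with $(B_0f,g)=(f,B_0g)$ on its domain. Then $B_0$ has a selfadjoint extension to the whole space with the same norm.

For an interval of integers $J=(p,q]$ put

$$P_k=\frac{A_k}{k},\qquad S_J=\sum_{k\in J}P_k,\qquad |J|=\sum_{k\in J}\frac1k.$$

Since $(A_k-A)/k=D_k-D_{k-1}+D_{k-1}/k$,

$$\big\|S_J-|J|A\big\|\le(2+|J|)\sup_{k\ge p}\|D_k\|.\tag{11}$$

In particular, for an admissible sequence $\|P_k\|\to0$, so $T_J$ is a contraction when $p$ is large. The solution of (3) satisfies

$$x_q=T_Jx_p+\zeta_J,\qquad\zeta_J=\sum_{k\in J}\frac1kT_{(k,q]}y_k.\tag{12}$$

For $0<\tau\le1$ write $J(p,\tau)=(p,\lfloor e^\tau p\rfloor]$. By (11), $S_{J(p,\tau)}\to\tau A$ in norm as $p\to\infty$.

Define $V_J:H\to H^J$ by $V_Jx=(P_k^{1/2}x)_{k\in J}$, so that $V_J^*V_J=S_J$. Let $K_J$ be the skew-symmetric operator on $H^J$ with entries $\frac12\operatorname{sgn}(k-j)P_k^{1/2}P_j^{1/2}$, and put $\Phi_J=V_J^*(I+K_J)^{-1}V_J$.

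The proofs of the four lemmas below are postponed to the end. The first three concern an arbitrary admissible sequence.

**Lemma 1.** *If $\|S_J\|\le1$, then for all $x,u\in H$*

$$\|T_J-I\|\le2\|S_J\|,\qquad\|T_J-I+\Phi_J\|\le\|S_J\|^2,\tag{13}$$

$$(\Phi_Jx,u)^2\le(\Phi_Jx,x)(S_Ju,u),\qquad(S_Jx,x)\le(1+\|K_J\|^2)(\Phi_Jx,x),\tag{14}$$

$$\|x\|^2-\|T_Jx\|^2\ge\frac{(2-\|S_J\|)\,(S_Jx,x)}{\big(\sqrt{1+\|K_J\|^2}+\frac12\|S_J\|\big)^2}.\tag{15}$$

**Lemma 2.** *If $J$ has $r$ elements, then $\|K_J\|\le\|S_J\|(1+\frac1{2\pi}\log r)$. Under (7),*

$$\limsup_{p\to\infty}\|K_{J(p,\tau)}\|\le\frac c\pi+O(\sqrt\tau)\qquad(\tau\to0).\tag{16}$$

**Lemma 3.** *If (9) holds with $\delta>0$, then $\limsup\|x_n\|\le C\|y\|/\delta$ for every $x_0$ and every input with mean $y$.*

The fourth lemma supplies all the examples.

**Lemma 4.** *Fix a scale and numbers $\kappa_n$ with $\liminf\kappa_n>0$ and $\kappa_n/\ell_n\to0$. Let $H_1\subset H_2\subset\cdots$ be nonzero finite dimensional subspaces with orthogonal projections $R_n$. For large $n$, let $G_n$ be an operator on $H_n$ with*

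$$\|G_nu\|^2\le(G_nu,u),\qquad\|u\|^2\le(1+\kappa_n^2)(G_nu,u)\qquad(u\in H_n).\tag{17}$$

*Put $F_n=A^{1/2}G_nR_nA^{1/2}$ and $X_n=A^{-1/2}H_n$. Then there are an admissible sequence and a partition of the large integers into blocks $J=(p,q]$, with $h=(q-p)/p\sim\ell_p^{-2}$, such that $\|A_n\|\le e^{\ell_n}$ for large $n$,*

$$\|D_n\|\le(\pi+o(1))\max_{n/2\le p\le2n}\frac{\kappa_p}{\ell_p},\tag{18}$$

*and, along the blocks,*

$$\|T_Jx-x+hF_px\|\le h\big(o(1)\|F_px\|+O(\ell_p^{-2})\|x\|\big)\qquad(x\in X_p).\tag{19}$$

**Proof of Theorems 1, 2 and 3.** Put $\kappa=c/\pi$.

*Necessity.* Let an admissible sequence realize $Z$. For $x_0=0$ and $y_n\equiv y$, each $x_n$ is a bounded linear function of $y$. By the Banach–Steinhaus theorem so is $z=Zy$.

Take $J=J(p,\tau)$ with $\tau<1/\|A\|$. From (12), (13) and $x_n\to z$,

$$\limsup_{p\to\infty}\|T_Jz-z+\tau y\|\le2\|A\|\tau^2\|y\|.\tag{20}$$

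Hence $\limsup_p\|\Phi_Jz-\tau y\|=O(\tau^2)$. In the first inequality of (14) put $x=z$, divide by $\tau^2$, and let $p\to\infty$ and then $\tau\to0$. We obtain $(y,u)^2\le(y,z)(Au,u)$, and $u=A^{-1}y$ gives (6). Under (7), the second inequality of (14) and (16) give in the same way $(Az,z)\le(1+\kappa^2)(y,z)$, which is (8).

*Stability.* Assume (7) and let $0<\delta<m/(1+\kappa^2)$. By (15) and (16),

$$\limsup_{p\to\infty}\|T_{J(p,\tau)}\|^2\le1-\frac{2m\tau}{1+\kappa^2}+O(\tau^{3/2})<e^{-2\delta\tau}$$

for a small fixed $\tau$. For large $p$, cut $(p,q]$ into successive intervals $J(\cdot,\tau)$ and a remainder. This gives $\|T_{(p,q]}\|\le e^{\delta\tau}(p/q)^\delta$. The finitely many initial factors only change the constant, so (9) holds.

*Sufficiency in Theorem 2.* If $c=0$, then (6) and (8) give $(Av,v)\le0$ for $v=Zy-A^{-1}y$. Thus $Z=A^{-1}$, which is realized by $A_n\equiv A$ according to Györfi's theorem.

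Let $c>0$. By (6) and the Lax–Milgram theorem, $Z$ has a bounded inverse $F$. Put $G=A^{-1/2}FA^{-1/2}$. With $u=A^{1/2}Zy$, conditions (6) and (8) become

$$\|Gu\|^2\le(Gu,u),\qquad\|u\|^2\le(1+\kappa^2)(Gu,u).$$

Choose $H_n$ with dense union. The compressions $G_n=R_nG|_{H_n}$ satisfy (17) with $\kappa_n=\kappa$, and $F_n\to F$ strongly. The sequence given by Lemma 4 satisfies (7), and therefore (9) for some $\delta>0$.

First take $z\in\bigcup X_n$ and the constant input $y=Fz$. Along the blocks $\|S_J\|\to0$, so $\zeta_J=hy+o(h)$ by (13). Together with (19) this gives

$$x_q-z=T_J(x_p-z)+o(h).$$

The sums $\sum h'(q'/q)^\delta$, taken over the blocks $(p',q']$ with $q'\le q$, are bounded, and each fixed term tends to zero. Hence (9) gives $x_q\to z$ along the endpoints. Inside a block, $\|x_k-x_p\|\le2\|S_J\|\|x_p\|+h\|y\|\to0$. Thus $x_n\to z=Zy$.

For an arbitrary input with mean $y'$, Lemma 3 applied to the difference of the two solutions gives

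$$\limsup\|x_n-Zy'\|\le(C/\delta+\|Z\|)\,\|y'-y\|.$$

The vectors $y\in F(\bigcup X_n)$ are dense, so $Z$ is realized.

*Sufficiency in Theorem 1.* By (6), $(AZy,Zy)\le\|A\|^2\|Z\|^2(Zy,y)$, so (8) holds for some $c>0$. Put $\lambda_1=0$, $\lambda_k=\log\max(M_k,1)$ for $k\ge2$, and

$$\ell_n=\inf_{k\ge1}\{\lambda_k+\log^+(n/k)\}.$$

This is a scale with $e^{\ell_n}\le M_n$ for large $n$. The preceding construction applies.

*Sharpness in Theorem 3.* The operator $Z=(1+\kappa^2)A^{-1}$ satisfies (6) and (8). Take a sequence that realizes it under (7), and suppose that (9) holds. Put $F=Z^{-1}$. Applying (20) on $r$ successive intervals yields

$$\|(I-\tau F)^r\|\le Ce^{-\delta r\tau}+2\|A\|^2r\tau^2.$$

Put $\tau=t/r$ and let $r\to\infty$. Then $e^{-tm/(1+\kappa^2)}\le Ce^{-\delta t}$ for all $t>0$, so $\delta\le m/(1+\kappa^2)$. ∎

**Proof of Theorem 4.** Here $x_n-x^*=T_{(0,n]}(x_0-x^*)$. By monotonicity,

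$$\sum_{k=n}^{n^2}\frac1{k\varepsilon_k^2\log^2k}\ge\frac{\log n}{4(\varepsilon_n\log n)^2}.\tag{21}$$

Assume (10). We may replace $\varepsilon_n$ by $\max(\varepsilon_n,1/\log n)$: if this changes infinitely many terms, then (21), applied to the new sequence, shows that (10) persists.

Partition the large integers into intervals $J=(p,q]$, each with $q$ minimal subject to $|J|\ge4\varepsilon_p/m$. For large $p$ we have $q\le2p$, and (11) gives $S_J\ge\frac m4|J|I$ and $\|S_J\|=O(\varepsilon_p)$. By Lemma 2, $\|K_J\|=O(\varepsilon_p\log p)$. So (15) gives, for some $\gamma>0$,

$$\|T_J\|^2\le1-\frac{\gamma|J|}{\varepsilon_p^2\log^2p}\le\exp\Big(-\gamma\sum_{k\in J}\frac1{k\,\varepsilon_{\lceil k/2\rceil}^2\log^2k}\Big).$$

By (10), $\|T_{(0,n]}\|\to0$.

Now let the series converge. Then $\varepsilon_n\log n\to\infty$ by (21). Put $z=x_0-x^*$ and apply Lemma 4 with

$$\ell_n=\log n,\qquad\kappa_n=\tfrac14\varepsilon_{2n}\log n,\qquad H_n=\mathbb R A^{1/2}z,\qquad G_n=(1+\kappa_n^2)^{-1}I.$$

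We get $\|D_n\|\le(\pi/4+o(1))\varepsilon_n$. Since $F_pz=Az/(1+\kappa_p^2)$, (19) shows that $\sum_J\|T_Jz-z\|$ is at most a constant multiple of

$$\sum_{k\ge2}\frac{\varepsilon_{2k}^{-2}+1}{k\log^2k}<\infty.$$

Choose a block endpoint $p_0$ beyond which all factors $I-P_k$ are contractions and $\sum_J\|T_Jz-z\|\le\|z\|/2$. Replace $A_1,\dots,A_{p_0}$ by zero. This changes $D_n$ by $O(1/n)=o(\varepsilon_n)$. Telescoping gives $\|T_{(0,q]}z-z\|\le\|z\|/2$ at all later endpoints $q$, so $x_n\not\to x^*$. ∎

**Proof of Theorem 5.** Fix $0<\eta<\min(m,1)$ and choose $r$ with $\mathbb P(\|D_r\|\le\eta)>1-\eta$. Call a window of $r$ consecutive indices *good* if the mean of the $A_k$ over it is within $\eta$ of $A$. By positivity, $\|A_k\|\le M:=r(\|A\|+\eta)$ in a good window. By the ergodic theorem, good windows a.s. have a density greater than $1-\eta$. Fix an admissible sample path on which this holds for a sequence of values $\eta\to0$.

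Let $J=J(p,\tau)=(p,q]$ with $\tau<1/\|A\|$. Summing over the good windows inside $J$ gives, for large $p$,

$$\sum_{k\in J,\ \|A_k\|\le M}A_k\ge(1-\eta)(q-p)(A-\eta I).$$

On the other hand $\sum_{k\in J}A_k=(q-p)(A+o(1))$. Hence the part $S'_J$ of $S_J$ formed by the terms with $\|A_k\|>M$ satisfies $\limsup_p\|S'_J\|\le2(\|A\|+1)\eta\tau$.

Now write

$$(T_J-I+S_J)x=-\sum_{k\in J}P_k(T_{(p,k-1]}-I)x.$$

By (13), the terms with $\|A_k\|\le M$ contribute at most $2M\tau\|S_J\|\|x\|$. The others equal $P_k^{1/2}(f_k-P_k^{1/2}x)$, where $f_k=P_k^{1/2}T_{(p,k-1]}x$. The proof of Lemma 1 shows that $\|(f_k)\|\le2\|V_Jx\|$, so their sum has norm at most $3\|S'_J\|^{1/2}\|S_J\|^{1/2}\|x\|$. Since $\eta$ is arbitrarily small and $M$ does not depend on $\tau$,

$$\limsup_{p\to\infty}\|T_{J(p,\tau)}-I+\tau A\|=o(\tau)\qquad(\tau\to0).$$

For small $\tau$ and large $p$ we thus have $\|T_J\|\le1-m\tau/2$, and (9) follows as before. For $y_n\equiv y$ and $z=A^{-1}y$, (12) gives

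$$\|x_q-z\|\le(1-m\tau/2)\|x_p-z\|+o(\tau).$$

The sequence $x_n$ is bounded by Lemma 3, so it varies by $O(\tau)$ inside $J$. Iterating and then letting $\tau\to0$ gives $x_n\to z$. Lemma 3 extends this to every input with mean $y$. ∎

**Proof of Lemma 1.** We omit the subscript $J$. Let $L$ be the strictly lower triangular part of $VV^*$, and let $f_k=P_k^{1/2}T_{(p,k-1]}x$. Since $T_{(p,k]}x=x-\sum_{p<j\le k}P_j^{1/2}f_j$,

$$(I+L)f=Vx,\qquad T=I-V^*(I+L)^{-1}V.$$

The operator $2(L-K)=VV^*-\operatorname{diag}(P_k)$ is a difference of two nonnegative operators of norm at most $\|S\|$. So $\|L-K\|\le\|S\|/2$. As $\|(I+K)^{-1}\|\le1$, it follows that

$$\|(I+L)^{-1}\|\le2,\qquad\|(I+L)^{-1}-(I+K)^{-1}\|\le\|S\|.$$

This proves (13). For $g=(I+K)^{-1}Vx$ we have

$$(\Phi x,u)=(g,Vu),\qquad(\Phi x,x)=\|g\|^2,\qquad(Sx,x)=\|g\|^2+\|Kg\|^2,$$

which proves (14). Finally,

$$\|x\|^2-\|Tx\|^2=\sum_k\big(2\|f_k\|^2-\|P_k^{1/2}f_k\|^2\big)\ge(2-\|S\|)\|f\|^2.$$

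Together with $\|Vx\|\le\|I+L\|\|f\|$ this gives (15). ∎

**Proof of Lemma 2.** Cut $J$ into consecutive intervals $J_1,\dots,J_r$. Then $K_J=\bigoplus_jK_{J_j}+K'$, where $K'$ has blocks $\frac12\operatorname{sgn}(j-j')V_{J_j}V_{J_{j'}}^*$. We claim that

$$\|K'\|\le\frac12\sum_j\|S_{J_j}\|,\qquad\|K'\|\le\|S_J\|\Big(1+\frac{\log r}{2\pi}\Big).\tag{22}$$

The first bound is the Cauchy–Schwarz inequality. For the second put $\varphi_l=(2l-1)\pi/r$. The identity $\cot(\varphi/2)\sin s\varphi=1+2\sum_{t=1}^{s-1}\cos t\varphi+\cos s\varphi$, valid for $s\ge1$, gives

$$\operatorname{sgn}s=\frac1r\sum_{l=1}^r\cot(\varphi_l/2)\sin s\varphi_l\qquad(|s|<r).$$

On the complexification let $E=\operatorname{diag}(e^{ij\varphi})$ and $B=V_JV_J^*$. The matrix with blocks $\sin((j-j')\varphi)B_{jj'}$ equals $(EBE^*-E^*BE)/2i$. Since $B\ge0$, its norm is at most $\|S_J\|/2$. Also

$$\frac1r\sum_{l=1}^r|\cot(\varphi_l/2)|\le\frac4\pi\sum_{l\le r/2}\frac1{2l-1}\le\frac4\pi+\frac2\pi\log r.$$

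This proves (22). Cutting $J$ into single points gives the first assertion.

For (16) let $J=J(p,\tau)$, fix $c'>c$, and put $\varepsilon=c'/\ell_p$. For large $p$ we have $\sup_{k\ge p}\|D_k\|\le\varepsilon$, and $1/p=o(\varepsilon)$. Cut $J$ into at most $2\sqrt\tau/\varepsilon+1$ intervals with $|J_j|\le\sqrt\tau\,\varepsilon$. By (11),

$$\|S_{J_j}\|\le\big(2+\|A\|\sqrt\tau+o(1)\big)\varepsilon.$$

The first bound in (22) yields

$$\|K_J\|\le\max_j\|K_{J_j}\|+(2+\|A\|)\sqrt\tau+o(1).$$

By (7), $\sum_{k\in J}\|P_k\|=O(e^{\ell_p})$. Hence each $J_j$ can be cut greedily into $O(e^{\ell_p}/\varepsilon)$ pieces, each of which is a single point or has $\sum\|P_k\|\le\varepsilon$. On every piece $\|K\|\le\varepsilon/2$. The second bound in (22) now gives

$$\|K_{J_j}\|\le\frac\varepsilon2+\big(2+\|A\|\sqrt\tau+o(1)\big)\frac{\varepsilon\ell_p}{2\pi}.$$

Let $p\to\infty$ and then $c'\downarrow c$. ∎

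**Proof of Lemma 3.** By (9), $T_{(0,n]}x_0\to0$, and the constant input $y$ contributes at most

$$C\|y\|\,n^{-\delta}\sum_{k\le n}k^{\delta-1}\longrightarrow C\|y\|/\delta.$$

It remains to treat an input with mean zero. Let $J=(p,q]$ with $q\le2p$. For small fixed $\tau$ and large $p$, cut $J$ into at most $2/\tau+1$ intervals with $|J_j|\le\tau$. By (13),

$$\|\zeta_J\|\le\sum_j\Big\|\sum_{k\in J_j}\frac{y_k}k\Big\|+2\max_j\|S_{J_j}\|\sum_{k\in J}\frac{\|y_k\|}k.$$

The first sum tends to zero by the summation by parts used for (11). The second term is $O(\tau)+o(1)$ by (5). Thus $\max_{q\le2p}\|\zeta_{(p,q]}\|\to0$. Splitting $(1,n]$ into dyadic intervals and using (9) gives $x_n\to0$. ∎

**Proof of Lemma 4.** The first block begins so late that all inequalities asserted below for large $p$ hold in every block. For the block $J=(p,q]$ put $\ell=\ell_p$ and

$$Q=q-p=\lceil p/\ell^2\rceil,\qquad h=Q/p,\qquad N_0=\lceil\ell^8\rceil,\qquad N=\lfloor e^\ell/\ell^4\rfloor.$$

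Sums over $j$ will run over $N_0<j\le N$. Since $e^\ell\le p$, we have $N/Q\le\ell^{-2}$, and therefore

$$\Lambda:=\frac1{2Q}\sum_j\cot\frac{\pi j}Q\sim\frac{\ell}{2\pi},\qquad a:=\frac{\kappa_p}\Lambda\sim\frac{2\pi\kappa_p}{\ell}\to0.\tag{23}$$

Put $b=\lceil p\sqrt a\rceil$. Then $b=o(p)$ and $Q=o(b)$.

*Step 1: a dilation.* Write $G=G_p$ and $Y=H_p\oplus H_p$. By (17) we may define

$$\Delta=\big(\tfrac12(G+G^*)-G^*G\big)^{1/2},\qquad g(u)=Gu\oplus\Delta u\qquad(u\in H_p).$$

Then $\|g(u)\|^2=(Gu,u)=(g(u),u\oplus0)$, and $g$ is injective. On its range set $K_0g(u)=(u\oplus0)-g(u)$. We have

$$(K_0g,g)=0,\qquad\|K_0g\|^2=\|u\|^2-\|g\|^2\le\kappa_p^2\|g\|^2.$$

Apply the Krein Theorem to $iK_0$ on the complexification, divide the extension by $i$, and take the entrywise real part. This gives a skew-symmetric extension $K$ of $K_0$ to $Y$ with $\|K\|\le\kappa_p$. Thus $(I+K)^{-1}(u\oplus0)=g(u)$. For $Vx=R_pA^{1/2}x\oplus0$ it follows that

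$$V^*(I+K)^{-1}V=F_p,\qquad V^*V=A^{1/2}R_pA^{1/2}=:\Gamma_J.\tag{24}$$

Since $\dim Y$ is even, $Y$ splits into orthogonal $K$-invariant planes. Hence $K=\mathbf i|K|$, where $\mathbf i$ is orthogonal, $\mathbf i^2=-I$, and $\mathbf i$ commutes with $|K|$. Put

$$\Theta=|K|/\Lambda,\qquad\omega=\exp(2\pi\mathbf i/Q).$$

Note that $0\le\Theta\le aI$.

*Step 2: the operators.* Choose isometries $\iota_j:Y\to H$ with mutually orthogonal ranges. Choose them so that the sum $E_J$ of their ranges is orthogonal to $A^{1/2}H_{2p}$, to $X_{2p}$, and to the spaces $E_{J'}$ of the earlier blocks. This excludes only finitely many dimensions. For $k\in J$ define

$$\Xi_k=\Theta^{1/2}\sum_j\omega^{jk}\iota_j^*,\qquad U_k=\sqrt h\,V+\Xi_k,\qquad W_k=\frac1QU_k^*U_k.$$

Since $\sum_{k\in J}\omega^{sk}=0$ for $0<|s|<Q$,

$$\sum_{k\in J}W_k=h\Gamma_J+\Omega_J,\qquad\Omega_J:=\sum_j\iota_j\Theta\iota_j^*.\tag{25}$$

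The operator $\Omega_J$ is nonnegative, is supported on $E_J$, and has norm at most $a$. We cancel its contribution to the means gradually, half before $p$ and half after $p$. For $k\in J$ set

$$A_k=kW_k+B_k,\qquad B_k=A-\Gamma_J-\sum_{J':\ p'-b'<k\le p'+b'}\frac{p'}{2b'}\,\Omega_{J'},\tag{26}$$

where primes refer to the block $J'$. Before the first block use the same formula with $W_k=\Gamma_J=0$.

The terms of the last sum have orthogonal supports and norms at most $\sqrt{a'}/2\le m$. Each has $p\le2p'$, so its support is orthogonal to $X_p$. Moreover,

$$((A-\Gamma_J)u,u)=\min_{v\in X_p}\|A^{1/2}(u-v)\|^2\ge m\operatorname{dist}(u,X_p)^2.$$

Therefore $0\le B_k\le A$ and $A_k\ge0$ for all $k$, and $B_kX_p=0$ for $k\in J$. Since $\|\Xi_k\|^2\le Na$ and $k/Q\le2/h$,

$$\|A_k\|\le5\|A\|+4\ell^2Na\le e^{\ell}\le e^{\ell_k}.$$

*Step 3: the means.* Let $t_J$ be the fraction of the indices in $(p-b,p+b]$ that do not exceed $n$. By (26),

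$$nD_n=\sum_J\Sigma_J,\qquad\Sigma_J=\sum_{k\in J,\ k\le n}(kW_k-\Gamma_J)-p\,t_J\Omega_J.$$

We use (25), $W_k\ge0$ and $ph=Q$ in three cases.

If $n\le p$, then $t_J\le\frac12$ and $\Sigma_J=-p\,t_J\Omega_J$.

If $n>q$, then $t_J\ge\frac12$ and

$$0\le\Sigma_J\le p(1-t_J)\Omega_J+Q(h\Gamma_J+\Omega_J).$$

If $p<n\le q$, then $t_J=\frac12+o(1)$ and

$$-p\,t_J\Omega_J-Q\Gamma_J\le\Sigma_J\le p(1-t_J)\Omega_J+Q(h\Gamma_J+\Omega_J)+Q\Gamma_J.$$

In these bounds the terms with the factor $p$ vanish unless $|p-n|\le b$, which forces $p\sim n$. Their supports are orthogonal, so their sum in either bound has norm at most

$$\big(\tfrac12+o(1)\big)\,n\max_{J:\ n/2\le p\le2n}a.$$

The terms with the factor $Q$ contribute $O(\sum_{p<n}Qh+\max_{p<n}Q)$, again by the orthogonality of the $E_J$. This is $O(n/\ell_n^2)$. Indeed, the blocks with $p\le n/\ell_n^2$ have total length $O(n/\ell_n^2)$, and for the others $\ell_p\ge\ell_n-2\log\ell_n$.

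Now (23) and $\liminf\kappa_n>0$ give (18). In particular the sequence is admissible.

*Step 4: the trajectory.* Let $x\in X_p$ and $\beta=(N-N_0)/2Q$. Define

$$f=(I+K-\beta\Theta)^{-1}Vx.$$

As $\|\beta\Theta\|\le\ell^{-2}$, we have $\|f\|=O(\|x\|)$, and (24) gives

$$\|V^*f-F_px\|=O(\ell^{-2})\|x\|.\tag{27}$$

For $p\le k\le q$ put

$$w_k=\frac{\sqrt h}Q\sum_j\iota_j\,\omega^{-j(k+1)}(I-\omega^{-j})^{-1}\Theta^{1/2}f\ \in E_J.$$

The operator $(I-\omega^{-j})^{-1}=\frac12I-\frac12\cot(\pi j/Q)\,\mathbf i$ has norm at most $Q/4j$. Hence

$$\|w_k\|\le\sqrt{ha/N_0}\,\|f\|=O(h\ell^{-2})\|x\|.\tag{28}$$

By the same formula and the definitions of $\Lambda$ and $\Theta$,

$$w_{k-1}-w_k=\frac{\sqrt h}Q\,\Xi_k^*f,\qquad\Xi_kw_{k-1}=\sqrt h\,(\beta\Theta-K)f.$$

The choice of $E_J$ gives $Vw_{k-1}=0$ and $\Xi_kx=0$. Consequently

$$U_k(x+w_{k-1})=\sqrt h\,\big(Vx+(\beta\Theta-K)f\big)=\sqrt h\,f,$$

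and so $W_k(x+w_{k-1})=\frac hQV^*f+w_{k-1}-w_k$. Since $B_kx=0$, we obtain the exact relation

$$\Big(I-\frac{A_k}k\Big)(x+w_{k-1})=x+w_k-\frac hQV^*f-\frac1kB_kw_{k-1}.$$

Iterating it over the block,

$$T_J(x+w_p)=x+w_q-\sum_{k\in J}T_{(k,q]}\Big(\frac hQV^*f+\frac1kB_kw_{k-1}\Big).$$

For large $p$ all these products are contractions, and $\max_{k\in J}\|T_{(k,q]}-I\|\le2\|S_J\|\to0$ by (11) and (13). Therefore (27) and (28) imply (19). ∎
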